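\documentclass[10pt,a4paper]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\bibpunct{(}{)}{,}{a}{}{;}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}

\newcommand{\bbc}{\mathbin{\widehat{\otimes}}}
\newcommand{\bx}{\boxtimes}
\newcommand{\nash}{\mathbin{\boxtimes_{\mathrm N}}}
\newcommand{\ps}{\mathcal{P}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\two}{\mathbf{2}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The limits of composing selection functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hedges extended the theory of selection functions to simultaneous games,
and showed that the binary Berardi-Bezem-Coquand functional computes
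minimax strategies. We ask whether simultaneous play admits a product that
iterates in the way the sequential product does. Call a product
\emph{compositional} if it is associative, natural in moves and outcomes,
unital, and lets a player who is unaffected by the other follow her own
selection function. On the class of all single-valued selection functions
there are exactly two compositional products, namely backward induction in
the two possible orders. On the class of all multi-valued selection
functions, with empty values allowed, every compositional product returns
only generalised Nash equilibria, and exactly one preserves unions. On the
class of all nonempty-valued selection functions there is no compositional
product. The results hold both for finite sets and for arbitrary sets, and
assume neither definability nor continuity of the product.
\end{abstract}

\section{Introduction}

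A real function $q$ on a finite set $X \times Y$ can be maximised one
variable at a time. If
\[ b_x = \argmax_{y \in Y} q(x,y) \qquad a = \argmax_{x \in X} q(x,b_x) \]
then $q$ is largest at $(a,b_a)$. These formulas still make sense when the
two occurrences of $\argmax$ are replaced by arbitrary \emph{selection
functions} $\eps : (X \to R) \to X$ and $\delta : (Y \to R) \to Y$. They
then define a selection function $\eps \otimes \delta$ on $X \times Y$, the
product of \citet{eo10}, which solves the game in which $\eps$ moves first
and $\delta$ replies. This product is associative. Two players can
therefore be merged into one, and a single binary operation solves
sequential games of every finite length.

\citet{hedges13} carried selection functions over to simultaneous games. He
defined generalised Nash equilibria and proved that, under convexity and
continuity hypotheses, they exist in mixed strategies. His proof uses a
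fixed point theorem where the sequential theory uses a product. He also
found a symmetric operation of the same type as $\otimes$, the binary
Berardi-Bezem-Coquand functional $\bbc$ \citep[after][]{bbc98}, and showed
that it computes minimax strategies for two players. The relationship
between $\otimes$ and $\bbc$ was left as something to be understood.

Two improvements suggest themselves. One could look for a symmetric product
that is associative, so that the minimax construction extends to any number
of players by iteration. Or one could relax the notion of equilibrium until
a solution always exists, while keeping the ability to merge players. We
prove that neither is possible for products that are defined on all players
of the relevant kind, are natural in moves and outcomes, and satisfy a
one-player rationality axiom (definition \ref{def-product}). The axioms say
nothing about how either player anticipates the other.

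The proof explains why just these operations have appeared. In a
single-valued product, each player turns out to act on a \emph{conjecture}
about how the other would answer her moves. Associativity leaves each
player two possibilities: she expects the other to react to her move, or
she takes the other's actual move as fixed. This gives four candidates.
\begin{center}
\begin{tabular}{l|cc}
 & 2 takes the move as fixed & 2 expects a reaction \\ \hline
1 takes the move as fixed & Nash equilibrium & mirror image of $\otimes$ \\
1 expects a reaction & $\otimes$ & $\bbc$
\end{tabular}
\end{center}
Nash equilibria may fail to exist and $\bbc$ is not associative, so only
the two sequential products survive. When players may be indifferent
between moves, a player can only take the other's move as fixed, and Nash
equilibrium is the only candidate.

Earlier work on selection functions constructs or analyses particular
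products. Multi-valued selection functions were used for simultaneous games
by \citet{hoswz15}, and \citet[proposition 14]{cghr21} proved that their
Nash product is natural, unital and associative. When the outcomes form a
semilattice there is a sequential product of nondeterministic selection
functions \citep{eo17}, and \citet{bhz18} showed that it does not in
general compute the subgame perfect plays. We know of no earlier theorem
that determines all associative products. In classical game theory, Nash
equilibrium has been axiomatised by \citet{pt96}, \citet{nprv96} and
\citet{bb23}. The consistency axiom of the first two papers holds the moves
of departing players fixed, which is a conclusion here rather than an
assumption. Our naturality in moves resembles the invariance under cloning
used in the third. Outside game theory, the model for our question is the
classification of natural products in noncommutative probability
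\citep{muraki03}. Duplicating elements to obtain an obstruction from
naturality is a familiar method, used for example by \citet{ks18}.

Section 3 defines compositional products. Section 4 derives conjectures
from the axioms and reduces their study to a small family of test games.
Section 5 classifies the single-valued products (theorem \ref{thm-det}).
Section 6 proves that generalised Nash equilibrium is the largest
compositional solution concept, and that existence cannot be guaranteed
(theorem \ref{thm-nondet}). Section 7 gives examples showing the role of
the axioms.

\section{Preliminaries}

We write $X \to Y$ for the set of functions from $X$ to $Y$, $f[A]$ for a
direct image, $\sqcup$ for disjoint union and $\two$ for $\{0,1\}$. In a
product of maps such as $f \times 1$, the symbol $1$ is an identity map.
Canonical bijections such as $(X \times Y) \times Z \cong X \times (Y
\times Z)$ are suppressed.

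A \emph{player} with moves $X$ and outcomes $R$ is an element of
\[ M_R(X) = (X \to R) \to \ps(X) \]
Its arguments are called \emph{contexts}. A player is \emph{total} if its
values are nonempty, and \emph{deterministic} if they are singletons. We
identify deterministic players with selection functions $(X \to R) \to X$.
A quantifier $\varphi : (X \to R) \to \ps(R)$ in the sense of
\citet{hedges13} determines the player
\[ \eps_\varphi(p) = \{ x \in X \mid p(x) \in \varphi(p) \} \]
which is total when $\varphi$ is total and attained.

Players can be pushed forward along a map of moves $f : X \to X'$, and
pulled back along a map of outcomes $h : R' \to R$:
\[ (f_*\eps)(p) = f[\eps(p \circ f)] \qquad (h^*\eps)(p) = \eps(h \circ p) \]
These operations are functorial, commute with each other, and preserve
totality and determinism. Players with different outcome spaces can be
pulled back to the product of those spaces, so it is no restriction to use
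a single outcome space.

For $x \in X$, the \emph{constant player} $c_x$ has $c_x(p) = \{x\}$. We
write $e$ for the constant player on a one-point set, and $c$ for the
constant player $c_0$ on $\two$. The \emph{reader} $d = d_R$ has moves $D_R
= \{\bullet\} \sqcup R$ and is defined by
\[ d(p) = \{ p(\bullet) \} \]
She never plays $\bullet$, but reports the outcome that she would expect if
she did. Define $\pi : D_R \to \two$ by $\pi(\bullet) = 1$ and $\pi(r) = 0$
for $r \in R$. Then $\pi_* d = c$.

\bigskip

\textbf{A note on foundations.} All sets of moves and outcomes are
nonempty. Throughout, they may be taken to range either over finite sets or
over all sets. The proofs are the same in both cases, because every
construction preserves finiteness.

\section{Compositional products}

From now on $\C$ is one of three classes: the deterministic players, the
total players, or all players.

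\begin{definition}[Compositional product]\label{def-product}
A \emph{compositional product} on $\C$ assigns to all $X$, $Y$, $R$ and all
players $\eps \in M_R(X)$ and $\delta \in M_R(Y)$ in $\C$ a player $\eps
\bx \delta \in M_R(X \times Y)$ in $\C$, subject to the following axioms.
\begin{itemize}
\item[(M)] \emph{Naturality in moves:} $f_*\eps \bx g_*\delta = (f \times
g)_*(\eps \bx \delta)$.
\item[(O)] \emph{Naturality in outcomes:} $h^*\eps \bx h^*\delta = h^*(\eps
\bx \delta)$.
\item[(R)] \emph{Rationality:} $e \bx \eps = \eps = \eps \bx e$. Moreover,
if $h(q(x,y)) = p(x)$ for all $x$ and $y$, then every $(a,b) \in (h^*\eps
\bx \delta)(q)$ has $a \in \eps(p)$; and likewise for the second player.
\item[(A)] \emph{Associativity:} $(\eps \bx \delta) \bx \gamma = \eps \bx
(\delta \bx \gamma)$.
\end{itemize}
A \emph{game} is a triple $(\eps,\delta,q)$ with $q : X \times Y \to R$,
and its \emph{plays} are the elements of $(\eps \bx \delta)(q)$.
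\end{definition}

Axiom (M) says that duplicating moves, or adding moves that are ignored,
does not affect the solution. Axiom (O) says the same of information in the
outcome that neither player uses. The second part of (R), which we call
\emph{autonomy}, concerns a player whose own outcome does not depend on the
other's move: she chooses as she would alone.

Exchanging the two arguments of a compositional product gives another one,
its \emph{mirror image}. So each statement that we prove about the first
player has a mirror image about the second.

For deterministic players, the sequential product is $(\eps \otimes
\delta)(q) = (a,b)$, where
\[ a = \eps(\lambda x . q(x, \delta(\lambda y . q(x,y)))) \qquad
b = \delta(\lambda y . q(a,y)) \]
It satisfies (M), (O) and (R) by substitution. It satisfies (A) because
both bracketings perform backward induction on three players
\citep{eo10}. The functional $\bbc$ has the same first component, and its
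second component is
\[ b = \delta(\lambda y . q(\eps(\lambda x . q(x,y)), y)) \]
For arbitrary players, the \emph{Nash product} is
\[ (\eps \nash \delta)(q) = \{ (a,b) \mid a \in \eps(\lambda x . q(x,b)),\
b \in \delta(\lambda y . q(a,y)) \} \]
It satisfies (M), (O), (A) and the unit law \citep{cghr21}, and autonomy is
immediate. Its iterates, applied to players $\eps_\varphi$, give exactly
the generalised Nash equilibria of \citet{hedges13}.

We will use \emph{matching pennies} as an example. Here $X = Y = R = \two$,
the outcome $q(x,y)$ is $1$ iff $x = y$, and the players are $\eps =
\argmax$ and $\delta = \argmin$, with ties broken in favour of $0$. For
this game $(\eps \nash \delta)(q)$ is empty.

Fix a compositional product $\bx$ on $\C$. Since constant players are
pushforwards of $e$, axioms (M) and (R) give
\begin{equation}\label{eq-const}
(\pi \times 1)_*(d \bx \eps) = c \bx \eps = (\lambda x . (0,x))_* \eps
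\end{equation}
Given $x \in X$, the \emph{override at $x$} is the map $o : D_R \times X
\to X$ with $o(\bullet,x') = x$ and $o(r,x') = x'$ for $r \in R$. It
factors through $\pi \times 1$, so (\ref{eq-const}) gives
\begin{equation}\label{eq-override}
o_*(d \bx \eps) = \eps
\end{equation}
Thus a reader who can override $\eps$ may be added without changing the
game. She will be used to find out what $\eps$ expects of the move $x$.

\section{Conjectures}

We first show that naturality forces the move of a player to be her answer
to some context. This is a variant of the Yoneda argument.

\begin{definition}[Refinement, natural choice]
A \emph{refinement} of $\eps \in M_R(X)$ is a pair $(\eps',f)$, where
$\eps' \in M_R(X')$ is in $\C$, $f : X' \to X$ and $f_*\eps' = \eps$. A
\emph{natural choice} over $\eps$ assigns a set $A(\eps',f) \subseteq X'$
to each refinement, in such a way that
\[ A(k_*\eps'', f) = k[A(\eps'', f \circ k)] \]
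whenever $(\eps'', f \circ k)$ is a refinement. We omit $f$ when it is
clear.
\end{definition}

One refinement records the context that it is given. Put $P = X \to R$, and
define $\eps^\#$ on $X \sqcup (P \times X)$ by
\[ \eps^\#(p) = \{ (p|_X, a) \mid a \in \eps(p|_X) \} \]
It refines $\eps$ along the map $f^\#$ that fixes $X$ and sends
$(\kappa,a)$ to $a$.

\begin{lemma}\label{lem-choice}
Let $A$ be a natural choice over $\eps$ and let $K = A(\eps^\#)$. Then $K$
consists of pairs $(\kappa,a)$ with $a \in \eps(\kappa)$, and for every
refinement $(\eps',f)$ we have
\[ A(\eps') = \{ a' \mid a' \in \eps'(\kappa \circ f) \hbox{ for some }
\kappa \hbox{ with } (\kappa,f(a')) \in K \} \]
\end{lemma}

\begin{proof}
We first show that, for every refinement,
\begin{equation}\label{eq-support}
A(\eps') \subseteq W, \qquad \hbox{where } W = \bigcup_{\kappa \in P}
\eps'(\kappa \circ f)
\end{equation}
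Let $X'' = X' \times \{0,1,2,3\}$. For $p : X'' \to R$ let $m(p)$ be
$p(\cdot,2)$ if $p(\cdot,2) = p(\cdot,3)$, and $p(\cdot,1)$ otherwise. If
two of these three contexts agree then $m(p)$ is their common value. Put
$\eps''(p) = \eps'(m(p)) \times \{0\}$. This player pushes forward to
$\eps'$ along the projection.

For $j \in \{1,2,3\}$ define $k_j : X'' \to X \times \two$ by
\[ k_j(x',l) = \begin{cases}
(f(x'),1) &\hbox{if } l = j, \hbox{ or if } l = 0 \hbox{ and } x' \notin W \\
(f(x'),0) &\hbox{otherwise}
\end{cases} \]
For $p : X \times \two \to R$ we have $m(p \circ k_j) = p(\cdot,0) \circ
f$, and the value of $\eps'$ at this context lies in $W$. Therefore
$(k_j)_*\eps'' = \iota_*\eps$, where $\iota(x) = (x,0)$. Both $k_j$ and
$\iota$ commute with the maps to $X$, so
\[ k_j[A(\eps'')] = \iota[A(\eps)] \subseteq X \times \{0\} \]
Since this holds for all three $j$, we get $A(\eps'') \subseteq W \times
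\{0\}$, and (\ref{eq-support}) follows by projecting. Applied to
$\eps^\#$, it gives the first claim.

For the formula we may assume that $f$ has a section $s$, by first pushing
$\eps'$ forward along the inclusion $X' \to X' \sqcup X$. Define $\eps_1$
on $X' \sqcup (P \times X')$ and $\eps_2$ on $X \sqcup (P \times X')$ by
\begin{align*}
\eps_1(p) &= \{ (p|_{X'} \circ s, a') \mid a' \in \eps'(p|_{X'}) \} \\
\eps_2(p) &= \{ (p|_X, a') \mid a' \in \eps'(p|_X \circ f) \}
\end{align*}
Then $\eps_1$ pushes forward to $\eps'$ by forgetting the $P$-coordinate,
and to $\eps_2$ along $f \sqcup 1$. Also $\eps_2$ pushes forward to
$\eps^\#$ along $1 \sqcup (1 \times f)$. By (\ref{eq-support}), both
$A(\eps_1)$ and $A(\eps_2)$ lie in
\[ V = \{ (\kappa,a') \mid a' \in \eps'(\kappa \circ f) \} \]
on which $f \sqcup 1$ is the identity. So they are the same set $B$. The
projection of $B$ to $X'$ is $A(\eps')$, and its image under $1 \times f$
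is $K$.

If $(\kappa,a')$ and $(\kappa,a'')$ are in $V$ and $f(a') = f(a'')$, then
the transposition exchanging them preserves $\eps_2$ and the map to $X$. It
therefore preserves $B$. Hence $B = \{ (\kappa,a') \in V \mid
(\kappa,f(a')) \in K \}$, which gives the formula.
\end{proof}

For a game $(\eps,\delta,q)$, let $K(\eps,\delta,q)$ be the set of triples
$(a,b,\kappa)$ such that $((\kappa,a),b)$ is a play of $(\eps^\#, \delta, q
\circ (f^\# \times 1))$.

\begin{lemma}\label{lem-context}
Every $(a,b,\kappa) \in K(\eps,\delta,q)$ has $a \in \eps(\kappa)$. If $\C$
is the deterministic class then $K(\eps,\delta,q)$ is a singleton.
Moreover:
\begin{enumerate}
\item[(i)] for a refinement $(\eps',f)$ of $\eps$, the plays of $(\eps',
\delta, q \circ (f \times 1))$ are the pairs $(a',b)$ such that $a' \in
\eps'(\kappa \circ f)$ for some $\kappa$ with $(f(a'),b,\kappa) \in
K(\eps,\delta,q)$;
\item[(ii)] $K(\eps,\delta,h \circ q) = \{ (a,b,h \circ \kappa) \mid
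(a,b,\kappa) \in K(h^*\eps,h^*\delta,q) \}$;
\item[(iii)] $K(\eps,g_*\delta,q) = \{ (a,g(b),\kappa) \mid (a,b,\kappa)
\in K(\eps,\delta,q \circ (1 \times g)) \}$;
\item[(iv)] $K(\eps,\delta,q \circ (f \times 1))$ consists of the triples
$(a,b,\kappa \circ f)$ such that $(f(a),b,\kappa) \in K(f_*\eps,\delta,q)$
and $a \in \eps(\kappa \circ f)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For each $b$, axiom (M) says that
\[ A(\eps',f) = \{ a' \mid (a',b) \in (\eps' \bx \delta)(q \circ (f \times
1)) \} \]
is a natural choice. Lemma \ref{lem-choice} gives the first claim and (i).
The second claim holds because a deterministic game has exactly one play.
For (ii), use (O) and apply (i) to the refinement $h^*(\eps^\#)$ of
$h^*\eps$. Part (iii) is an instance of (M). For (iv), apply (i) to the
refinement $(\eps^\#, f \circ f^\#)$ of $f_*\eps$.
\end{proof}

The next two lemmas show that a player who contemplates a move expects that
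move to be made. The first is the only place where autonomy is used.

\begin{lemma}\label{lem-reader}
Let $p : \two \times Y \to R$. Every play $(w,b)$ of $(d,\eta,p \circ (\pi
\times 1))$ has $w = p(1,t)$ for some $t \in Y$.
\end{lemma}

\begin{proof}
By lemma \ref{lem-context}(i) and (ii), $w = p(\kappa(1))$ for some
$(0,b,\kappa) \in K(c,p^*\eta,\id)$, where the outcome set is now $\two
\times Y$. Let $h : \two \times Y \to \two$ be the projection, and let $c'$
be the constant player $0$ with outcome set $\two$. Then $h^*(c'^\#)$
refines $c$, so $((h \circ \kappa,0),b)$ is a play of $(h^*(c'^\#),
p^*\eta, f^\# \times 1)$ by lemma \ref{lem-context}(i). The composite $h
\circ (f^\# \times 1)$ does not depend on the second player's move. By
autonomy,
\[ (h \circ \kappa, 0) \in c'^\#(f^\#) = \{ (\id,0) \} \]
Thus $\kappa(1) = (1,t)$ for some $t$.
\end{proof}

\begin{lemma}\label{lem-own}
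Let $R = X \times Y$ and $(a,b,\kappa) \in K(\eps,\delta,\id)$. Then the
first coordinate of $\kappa(x)$ is $x$, for every $x \in X$.
\end{lemma}

\begin{proof}
Let $o$ be the override at $x$. Since $a \in \eps(\kappa)$, equation
(\ref{eq-override}) gives some $(w,x') \in (d \bx \eps)(\kappa \circ o)$
with $o(w,x') = a$. The function $\kappa \circ o$ equals $\kappa(x)$
whenever the reader plays $\bullet$, so $w = \kappa(x)$ by lemma
\ref{lem-reader}.

By lemma \ref{lem-context}(i), $((w,x'),b)$ is a play of $(d \bx \eps,
\delta, o \times 1)$. By (A), it is also a play of $(d, \eps \bx \delta, o
\times 1)$. In that game the outcome has first coordinate $x$ whenever the
reader plays $\bullet$. By lemma \ref{lem-reader}, so does $w$.
\end{proof}

\begin{definition}[Conjecture]
For $T : X \to Y$ write $q[T] = \lambda x . q(x,T(x))$, and put
\[ L(\eps,\delta,q) = \{ (a,b,T) \mid (a,b,\id[T]) \in
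K(q^*\eps,q^*\delta,\id) \} \]
If $(a,b,T)$ is in this set, $T$ is a \emph{conjecture} of the first player
\emph{supporting} $(a,b)$. Conjectures $S : Y \to X$ of the second player
are defined by the mirror image.
\end{definition}

\begin{lemma}\label{lem-conj}
Every $(a,b,T) \in L(\eps,\delta,q)$ has $a \in \eps(q[T])$. If $\C$ is the
deterministic class then $L(\eps,\delta,q)$ is a singleton. Moreover:
\begin{enumerate}
\item[(i)] for a refinement $(\eps',f)$ of $\eps$, the plays of $(\eps',
\delta, q \circ (f \times 1))$ are the pairs $(a',b)$ such that $a' \in
\eps'(q[T] \circ f)$ for some $T$ with $(f(a'),b,T) \in L(\eps,\delta,q)$;
\item[(ii)] $L(\eps,\delta,h \circ q) = L(h^*\eps,h^*\delta,q)$;
\item[(iii)] $L(\eps,g_*\delta,q) = \{ (a,g(b),g \circ T) \mid (a,b,T) \in
L(\eps,\delta,q \circ (1 \times g)) \}$;
\item[(iv)] $L(\eps,\delta,q \circ (f \times 1))$ consists of the triples
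$(a,b,T \circ f)$ such that $(f(a),b,T) \in L(f_*\eps,\delta,q)$ and $a \in
\eps(q[T] \circ f)$.
\end{enumerate}
In particular, the plays of a game are the pairs supported by some
conjecture.
\end{lemma}

\begin{proof}
Lemmas \ref{lem-context}(ii) and \ref{lem-own} give
\begin{equation}\label{eq-KL}
K(\eps,\delta,q) = \{ (a,b,q[T]) \mid (a,b,T) \in L(\eps,\delta,q) \}
\end{equation}
The first two claims and (i) now follow from lemma \ref{lem-context}, and
(ii) holds by definition. Using (ii), we may assume in (iii) and (iv) that
$q = \id$. Substitute (\ref{eq-KL}) into lemma \ref{lem-context}(iii) and
(iv), and compare the second coordinates of the contexts.
\end{proof}

Finally we reduce to games in which the first player is constant and has a
single unused move.

\begin{definition}[Test game]
A \emph{test game} is a game $(c,\eta,p)$ with $p : \two \times Y \to R$.
We write $p_i = \lambda y . p(i,y)$ and
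\[ \rho(\eta,p) = \{ (T(1),b) \mid (0,b,T) \in L(c,\eta,p) \} \]
\end{definition}

So $\rho(\eta,p)$ pairs the conjectured answer to the unused move with the
move actually made. By (\ref{eq-const}), every $(t,b) \in \rho(\eta,p)$ has
$b \in \eta(p_0)$. Lemma \ref{lem-conj}(i), (ii) and (iii) give,
respectively,
\begin{align}
(d \bx \eta)(p \circ (\pi \times 1)) &= \{ (p_1(t),b) \mid (t,b) \in
\rho(\eta,p) \} \label{eq-read} \\
\rho(h^*\eta,p) &= \rho(\eta, h \circ p) \label{eq-pull} \\
\rho(g_*\eta,p) &= (g \times g)[\rho(\eta, p \circ (1 \times g))]
\label{eq-push}
\end{align}

\begin{lemma}\label{lem-test}
Let $(a,b,T) \in L(\eps,\delta,q)$ and $x \in X$. Then there is $p : \two
\times Y \to R$ with $p_1 = \lambda y . q(x,y)$ and $(T(x),b) \in
\rho(\delta,p)$.
\end{lemma}

\begin{proof}
By lemma \ref{lem-conj}(ii) and (\ref{eq-pull}) we may assume that $q =
\id$. Let $o : X \times D_R \to X$ be the mirror image of the override at
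$x$, so that $o_*(\eps \bx d) = \eps$. Choose $(x',w) \in (\eps \bx
d)(\id[T] \circ o)$ with $o(x',w) = a$. The mirror image of lemma
\ref{lem-reader} gives $w = (x,T(x))$.

By lemma \ref{lem-conj}(i), $((x',w),b)$ is a play of $(\eps \bx d, \delta,
o \times 1)$, and by (A) it is a play of $(\eps, d \bx \delta, o \times
1)$. Write $o = \bar o \circ (1 \times \pi)$. The mirror image of lemma
\ref{lem-conj}(i), for the refinement $(d \bx \delta, \pi \times 1)$ of $c
\bx \delta$, gives a map $S : \two \times Y \to X$ such that
\[ (w,b) \in (d \bx \delta)(p \circ (\pi \times 1)), \qquad \hbox{where }
p(i,y) = (\bar o(S(i,y),i), y) \]
Here $p_1(y) = (x,y)$. By (\ref{eq-read}), $w = (x,t)$ for some $t$ with
$(t,b) \in \rho(\delta,p)$. Hence $t = T(x)$.
\end{proof}

\section{Deterministic players}

In this section $\C$ is the deterministic class. The first player in a game
then has a unique conjecture $T(\eps,\delta,q)$. We write $t(\eta,p) =
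T(c,\eta,p)(1)$, so that $\rho(\eta,p)$ has the single element $(t(\eta,p),
\eta(p_0))$.

\begin{lemma}\label{lem-dichotomy}
There is $i \in \two$ such that $t(\eta,p) = \eta(p_i)$ for all test games.
\end{lemma}

\begin{proof}
We first consider test games in which the second player is a reader. For $r
: \two \times \two \to R$ put
\[ N_R(r) = t(d_R, r \circ (1 \times \pi)) \in D_R \]
A map $h : R \to R'$ extends to $\hat h : D_R \to D_{R'}$ by fixing
$\bullet$, and $\hat h_* d_R = h^* d_{R'}$. So (\ref{eq-pull}) and
(\ref{eq-push}) give $\hat h(N_R(r)) = N_{R'}(h \circ r)$. Putting $n =
N_{\two \times \two}(\id)$, we obtain
\begin{equation}\label{eq-yoneda}
N_R(r) = \hat r(n)
\end{equation}
for all $R$ and $r$. We show that $n$ determines the behaviour of every
test game.

Fix $\eta$ and $p$. By (\ref{eq-push}), the assignment $(\eta',g) \mapsto
\{ t(\eta', p \circ (1 \times g)) \}$ is a natural choice over $\eta$. Its
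values are singletons, so by lemma \ref{lem-choice} there is a context
$\kappa : Y \to R$ with
\begin{equation}\label{eq-kappa}
t(\eta', p \circ (1 \times g)) = \eta'(\kappa \circ g)
\end{equation}
for all refinements $(\eta',g)$. Fix $y \in Y$, let $o : D_R \times Y \to
Y$ be the override at $y$, and put $u = p \circ (1 \times o)$. Apply
(\ref{eq-kappa}) to the refinement $(d \bx \eta, o)$. By lemma
\ref{lem-reader}, the first coordinate of $t(d \bx \eta, u)$ is
$\kappa(y)$.

Now we compute this coordinate from the other bracketing. Let $\Theta = T(c
\bx d, \eta, u)$, a map $\two \times D_R \to Y$. Let $d'$ be the reader
with outcome set $\two \times D_R \times Y$, and consider the three players
$d'$, $u^*d$, $u^*\eta$ with outcome function $\pi \times 1 \times 1$.

If the last two players are merged then, by (O), (\ref{eq-read}) and
(\ref{eq-pull}), the move of $d'$ is $(1, t(d \bx \eta, u))$. Suppose
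instead that the first two are merged. The player $d' \bx u^*d$ refines $c
\bx u^*d = u^*(c \bx d)$. By lemma \ref{lem-conj}(i) and (ii), the first
two moves are
\[ (d' \bx u^*d)(\id[\Theta] \circ (\pi \times 1)) \]
By (\ref{eq-read}) and (\ref{eq-pull}), the move of $d'$ is then
$\id[\Theta](1, t(d,u[\Theta]))$. Comparing middle coordinates, (A) gives
\begin{equation}\label{eq-middle}
\kappa(y) = t(d, u[\Theta])
\end{equation}

It remains to identify $u[\Theta]$. Put $t_i = T(c,\eta,p)(i)$. The player
$c \bx c$ is the pushforward of $c \bx d$ along $1 \times \pi$, and also of
$c$ along $i \mapsto (i,0)$. Applying lemma \ref{lem-conj}(iv) to these two
maps shows that $\Theta(i,w) = t_i$ for all $w \neq \bullet$. Therefore
$u[\Theta] = r \circ (1 \times \pi)$, where
\[ r(i,1) = p_i(y) \qquad r(i,0) = p_i(t_i) \]
By (\ref{eq-yoneda}) and (\ref{eq-middle}), $\kappa(y) = \hat r(n)$. In
particular $n \neq \bullet$.

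Suppose that $n = (i,0)$. Then in every test game $\kappa$ is constant with
value $p_i(t_i)$. Take $Y = R = \two$, $p_0 = p_1 = \id$ and $\eta(k) = 1 -
k(0)$. Since $p$ ignores its first argument, lemma \ref{lem-conj}(iv) for
the map from $\two$ to a point gives $t_0 = t_1$. Then (\ref{eq-kappa})
gives $t_1 = \eta(\kappa) = 1 - t_1$, a contradiction.

So $n = (i,1)$ for some $i$. Then $\kappa = p_i$ in every test game, and
(\ref{eq-kappa}) gives $t(\eta,p) = \eta(p_i)$.
\end{proof}

\begin{lemma}\label{lem-bbc}
The functional $\bbc$ is not associative.
\end{lemma}

\begin{proof}
Between the two players of matching pennies, insert a player $\gamma(p) =
p(0)$ with moves $\two$, whose move does not affect the outcome. In $(\eps
\bbc \gamma) \bbc \delta$ the first pair expects the minimiser to reply. It
is given the constant context $0$, so $\gamma$ plays $0$. In $\eps \bbc
(\gamma \bbc \delta)$ the last pair expects the maximiser to reply. It is
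given the constant context $1$, so $\gamma$ plays $1$.
\end{proof}

\begin{theorem}[Classification for deterministic players]\label{thm-det}
There are exactly two compositional products on the class of deterministic
players, namely $\otimes$ and its mirror image.
\end{theorem}

\begin{proof}
Let a game have play $(a,b)$ and conjectures $T$ and $S$, so that
\[ a = \eps(\lambda x . q(x,T(x))) \qquad b = \delta(\lambda y . q(S(y),y)) \]
By lemma \ref{lem-test}, for each $x$ there is $p$ with $T(x) =
t(\delta,p)$, $b = \delta(p_0)$ and $p_1 = \lambda y . q(x,y)$. By lemma
\ref{lem-dichotomy}, one of the equations
\[ T(x) = b \qquad\qquad T(x) = \delta(\lambda y . q(x,y)) \]
holds for all games and all $x$. By the mirror image, one of the equations
\[ S(y) = a \qquad\qquad S(y) = \eps(\lambda x . q(x,y)) \]
holds for all games and all $y$.

If the left equation holds in both cases then $(a,b) \in (\eps \nash
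\delta)(q)$ always, which is impossible for matching pennies. If the right
equation holds in both cases then $\bx = \bbc$, contradicting lemma
\ref{lem-bbc}. The other two cases give $\otimes$ and its mirror image.
These are compositional by section 3, and they are distinct by the first
example in the next proof.
\end{proof}

In particular, iterating a compositional product over $n$ deterministic
players always performs backward induction, either in the order $1, \ldots,
n$ or in the order $n, \ldots, 1$. The theorem also limits the minimax
result of \citet[section 7]{hedges13}.

\begin{corollary}
No compositional product on the deterministic players is equal to its own
mirror image. None returns, in every finite zero-sum game played by
$\argmax$ and $\argmin$, a pure maximin move for the first player together
with a pure minimax move for the second.
\end{corollary}

\begin{proof}
Consider the following games, with rows and columns indexed by $\two$.
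\[ \begin{pmatrix} 1 & 2 \\ 3 & 0 \end{pmatrix} \qquad\qquad
\begin{pmatrix} 1 & 3 \\ 2 & 0 \end{pmatrix} \]
In the first, $\otimes$ returns $(0,0)$ and its mirror image returns
$(0,1)$, and the only minimax column is $1$. In the second, the mirror
image returns $(1,0)$, and the only maximin row is $0$.
\end{proof}

\section{Nondeterministic players}

In this section $\C$ is the class of total players or the class of all
players. A game may now have many plays, and a play may be supported by
many conjectures. We show first that in a test game the play determines the
conjectured answer. The reason is that two readers must agree when they are
merged with each other, but read independently when they are not.

\begin{lemma}\label{lem-functional}
If $(t,b)$ and $(t',b)$ are both in $\rho(\eta,p)$ then $t = t'$.
\end{lemma}

\begin{proof}
By (\ref{eq-pull}) we may assume that $R = \two \times Y$ and $p = \id$.
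Put $w = (1,t)$ and $w' = (1,t')$. By (\ref{eq-read}), both $(w,b)$ and
$(w',b)$ are in $(d \bx \eta)(\pi \times 1)$. Consider the three players
$d$, $d$, $\eta$ with outcome function
\[ u(v,v',y) = (f(v,v'), y), \qquad \hbox{where } f(v,v') = \max \{ \pi(v),
\pi(v') \} \]

First merge the last two players. Put $\bar u(v,j,y) = (\max\{\pi(v),j\},
y)$. By (\ref{eq-const}) and (M), the pair $(w,(0,b))$ is a play of $(d, c
\bx \eta, \bar u)$. Let $S : \two \times Y \to D_R$ be a conjecture of the
second player supporting it. We have $\pi_* d = c$, and $c$ is the
pushforward of $e$ along the inclusion of $0$. Two applications of the
mirror image of lemma \ref{lem-conj}(iii) therefore show that $\pi \circ S$
is constantly $0$. So the context of the second player is
\[ \lambda (j,y) . \bar u(S(j,y),j,y) = \id \]
Now apply the mirror image of lemma \ref{lem-conj}(i) to the refinement $(d
\bx \eta, \pi \times 1)$ of $c \bx \eta$. Since $(w',b)$ lies over $(0,b)$
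and belongs to $(d \bx \eta)(\pi \times 1)$, we find that $(w,(w',b))$ is a
play of $(d, d \bx \eta, u)$.

By (A), $((w,w'),b)$ is a play of $(d \bx d, \eta, u)$. We have $f_*(d \bx
d) = \max_*(c \bx c) = c$. By lemma \ref{lem-conj}(i) there is $T : \two
\to Y$ with
\[ (w,w') \in (d \bx d)(\id[T] \circ f) \]
This outcome function factors through $\pi \times \pi$, and equals
$(1,T(1))$ whenever either reader plays $\bullet$. By lemma
\ref{lem-reader} and its mirror image, $w = (1,T(1)) = w'$.
\end{proof}

The next lemma is where indifference is used.

\begin{lemma}\label{lem-diagonal}
If $(t,b) \in \rho(\eta,p)$ then $t = b$.
\end{lemma}

\begin{proof}
Let $g : Y \times \two \to Y$ be the projection. Define a player on $Y
\times \two$ by
\[ \eta'(r) = \begin{cases}
\eta(\bar r) \times \two &\hbox{if } r = \bar r \circ g \hbox{ for some }
\bar r : Y \to R \\
Y \times \two &\hbox{otherwise}
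\end{cases} \]
Then $\eta'$ is in $\C$ and $g_*\eta' = \eta$. Put $p' = p \circ (1 \times
g)$. By (\ref{eq-push}) there are $k, l \in \two$ with $((t,k),(b,l)) \in
\rho(\eta',p')$.

Suppose that $t \neq b$, and let $\sigma$ be the transposition of $(t,0)$
and $(t,1)$. Then $\sigma_*\eta' = \eta'$ and $p' \circ (1 \times \sigma) =
p'$. By (\ref{eq-push}), $\rho(\eta',p')$ is invariant under $\sigma \times
\sigma$, so it also contains $((t,1-k),(b,l))$. This contradicts lemma
\ref{lem-functional}.
\end{proof}

Unions of players are taken pointwise. A product \emph{preserves unions} if
it commutes with unions of nonempty families in each argument separately.

\begin{theorem}[Nondeterministic players]\label{thm-nondet}
\leavevmode
\begin{enumerate}
\item[(a)] Every compositional product on the class of all players
satisfies
\[ (\eps \bx \delta)(q) \subseteq (\eps \nash \delta)(q) \]
Thus the Nash product is the largest compositional product on this class.
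It is the only one that preserves unions.
\item[(b)] There is no compositional product on the class of total players.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\bx$ be a compositional product on either class, and let $(a,b)$ be a
play of $(\eps,\delta,q)$. By lemma \ref{lem-conj} it is supported by a
conjecture $T$, with $a \in \eps(q[T])$. By lemmas \ref{lem-test} and
\ref{lem-diagonal}, $T(x) = b$ for every $x$. So $a \in \eps(\lambda x .
q(x,b))$, and by the mirror image $b \in \delta(\lambda y . q(a,y))$. This
proves the inclusion for both classes.

A product on the total players must give matching pennies a play. The
inclusion forbids this, which proves (b).

The Nash product clearly preserves unions. Conversely, let $\bx$ be a
compositional product on all players that preserves unions, and let $(a,b)
\in (\eps \nash \delta)(q)$. For a context $\kappa$, let $c_a^\kappa$ be
the player with value $\{a\}$ at $\kappa$ and $\varnothing$ elsewhere. Then
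$c_a$ is the union of the $c_a^\kappa$, and similarly for $c_b$. By (M) and
(R), $c_a \bx c_b = c_{(a,b)}$. Hence $(a,b) \in (c_a^\kappa \bx
c_b^{\kappa'})(q)$ for some $\kappa$ and $\kappa'$. The inclusion already
proved forces $\kappa = \lambda x . q(x,b)$ and $\kappa' = \lambda y .
q(a,y)$. So $\eps = \eps \cup c_a^\kappa$ and $\delta = \delta \cup
c_b^{\kappa'}$, and preservation of unions gives $(a,b) \in (\eps \bx
\delta)(q)$.
\end{proof}

Since $\nash$ is monotone, part (a) extends by induction to any finite
number of players. Applied to players $\eps_\varphi$, any compositional
product on the class of all players therefore returns only generalised Nash
equilibria in the sense of \citet{hedges13}. When the product is defined
over all sets, this includes his mixed extensions, whose moves are the
points of simplices.

\section{The role of the axioms}

Without associativity there are many products of deterministic players. The
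functional $\bbc$ satisfies (M), (O) and (R). So does the rule that returns
the element of $(\eps \nash \delta)(q)$ when there is exactly one, and
returns $(\eps \otimes \delta)(q)$ otherwise. For (M), note that $f \times
g$ maps the equilibria of a deterministic game bijectively to those of its
pushforward. This rule inspects the whole game, and shows that the other
axioms do not confine the product to a fixed formula in $\eps$, $\delta$
and $q$.

Without naturality in outcomes there is a symmetric associative product.
Fix an outcome $r_0 \in R$, put $x_0 = \eps(\lambda x . r_0)$ and $y_0 =
\delta(\lambda y . r_0)$, and return
\[ \bigl( \eps(\lambda x . q(x,y_0)),\ \delta(\lambda y . q(x_0,y)) \bigr) \]
Axioms (M) and (R) hold by substitution. On the constant context $r_0$ the
merged player chooses $(x_0,y_0)$. So under either bracketing of three
players, each answers the default moves of the other two, and (A) holds.

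The same formula can be used when each set of moves comes with a default
move, the default of $X \times Y$ being $(x_0,y_0)$. It then satisfies (O),
(R) and (A), but is natural only for maps that preserve the defaults.

Theorem \ref{thm-nondet}(b) also depends on the outcomes having no
structure. On finite sets of moves, the product studied by \citet{bhz18} is
a product of total players, but it uses a semilattice structure on $R$. Our
theorem shows that this dependence cannot be removed while keeping the
other axioms.

Finally, theorem \ref{thm-nondet}(a) fails without rationality. The rule
\[ \{ (a,b) \mid a \in \eps(\lambda x . q(a,b)),\ b \in \delta(\lambda y .
q(a,b)) \} \]
describes players who believe that they cannot influence the outcome. It
satisfies (M), (O) and (A). For maximisers who accept all tied moves it
returns every pair of moves.

\section{Conclusions}

In \citet{hedges13}, sequential games are solved by a product and
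simultaneous games by a fixed point theorem. Under the axioms of definition
\ref{def-product}, no better choice of product removes this difference. A
single-valued compositional product must impose an order of play. A
compositional product that accommodates indifference must return Nash
equilibria, and so must sometimes return nothing. The
Berardi-Bezem-Coquand functional is the remaining one of the four
combinations of conjectures, and it is the one that associativity excludes.

Three questions are left open. We do not know whether autonomy follows from
the unit law and the other axioms. We do not know whether the hypothesis on
unions in theorem \ref{thm-nondet}(a) is needed for uniqueness. Lastly, our
theorems concern products defined on a whole class of players and natural
for all maps of outcomes. They do not cover a product defined only on
convex and continuous players, or natural only for linear maps of outcomes,
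and it would be interesting to have a classification in that setting.

\end{document}
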